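# Projectively invariant angular depths of finite order are flat or have arbitrarily many modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many angular depth functions are expectations of a bounded kernel evaluated at finitely many independent observations. We say that such depths are of finite order. Several of them are known to be multimodal for particular distributions. We ask whether a better kernel could remove this defect while keeping projective invariance, the spherical counterpart of affine invariance. It cannot. Take any projectively invariant depth of finite order that is non-constant for at least one absolutely continuous distribution. On every sphere, including the circle, it has arbitrarily many modes for suitable smooth positive densities. On spheres of dimension at least two, there is a non-empty open set of densities whose Baire-generic member produces local maxima that are dense in a spherical cap. The analogous statement holds for affine invariant depths of finite order in $\mathbb R^n$, $n\ge2$. Examples show that neither finite order nor projective invariance can be dropped. The proofs rest on a uniqueness theorem for bounded functions on powers of $SL_2(\mathbb R)$.

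**Keywords** Angular depth · Directional data · Multimodality · Simplicial depth · U-statistics

**Mathematics Subject Classification** 62H11 · 62G05 · 43A45

## 1 Introduction: modes of angular depth functions

Directional data are observations on the unit sphere $\mathbb S^{d-1}$ of $\mathbb R^d$. An angular depth orders the sphere from the center of a distribution outwards, and a depth-based classifier sees an observation only through such orderings. This interpretation presumes that the depth has a single mode.

Nagy et al. (2024) proposed seven properties for angular depths and checked them on six examples. Four of these are averages of a kernel: the cosine, arc and chord distance depths, and the angular simplicial depth. Of the four, only the cosine distance depth always decreases along great circles from its median, and its central regions are spherical caps whatever the shape of the data. The arc distance depth on the circle can even have infinitely many local extremes (Nagy et al. 2024, Theorem 4). In contrast, the angular halfspace depth, which is an infimum, has all seven properties (Nagy and Laketa 2024).

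Negative results have also been obtained for other individual kernels. Zuo and Serfling (2000) introduced averages of bounded kernels in linear spaces as Type A depths, and showed that the simplicial depth need not be monotone for discrete distributions. Nagy (2023) gave further examples for the simplicial depth, Francisci et al. (2020) for a version based on enlarged simplices, and Pandolfo et al. (2018) for the chord distance depth. On the positive side, the simplicial depth is monotone for absolutely continuous, angularly symmetric distributions (Liu 1990).

We ask whether multimodality is a feature of these particular kernels, or of averaging itself. The answer depends on how fully the depth adapts to the shape of the data. If its central regions are only required to differ from caps, a unimodal average exists. If it is required to be invariant under all non-singular linear maps, as the angular simplicial and halfspace depths are, then no bounded kernel in any number of observations keeps the number of modes bounded. The only exceptions are depths that are constant on the sphere for every density.

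Section 2 states the two assumptions, and Sect. 3 gives the main results. Section 4 shows that both assumptions are needed, and Sect. 5 concludes. Appendix A develops our main tool, and Appendix B contains the remaining proofs.

### 1.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $\mathcal S=\mathbb S^{d-1}$ or $\mathcal S=\mathbb R^n$, the set of absolutely continuous probability measures on $\mathcal S$ is $\mathcal P_{ac}(\mathcal S)$. It is a complete metric space under the $L^1$ distance of densities. The distribution of a random vector $Y$ is $P_Y$. Smooth means infinitely differentiable.

## 2 Two structural properties of angular depth functions

An angular depth is a bounded non-negative function $aD(x;P)$ of a direction $x$ and a distribution $P$ on $\mathbb S^{d-1}$, $d\ge2$. Its maximizers in $x$ are its *medians*, and its upper level sets are its *central regions*. We keep the labels of Nagy et al. (2024) for their seven properties:

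- (D₁) invariance under orthogonal maps;
- (D₂) for rotationally symmetric $P$, maximality at one of the two poles;
- (D₃) monotonicity along great circle arcs shorter than $\pi$ that start at a median;
- (D₄) minimality at the antipode of a median;
- (D₅) upper semi-continuity in $x$;
- (D₆) spherical convexity of the central regions;
- (D₇) existence of a central region that is not a spherical cap.

Property (D₇) stands in for affine invariance. A closer analogue uses the maps $\varphi_A(x)=Ax/\|Ax\|$, where $A\in\mathbb R^{d\times d}$ is non-singular. We consider the following two conditions, both required only for $P\in\mathcal P_{ac}(\mathbb S^{d-1})$.

- (P) *Projective invariance:* $aD(\varphi_A(x);P_{\varphi_A(X)})=aD(x;P)$ for all $x$ and all non-singular $A$, where $X\sim P$.
- (F) *Finite order:* there are $m\ge1$ and a bounded Borel function $k$, not depending on $P$, such that
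$$aD(x;P)=\mathsf E\,k(x;X_1,\dots,X_m)$$
for independent $X_1,\dots,X_m\sim P$.

The angular halfspace depth is the infimum of the masses of closed hemispheres containing $x$. It satisfies (P) (Small 1987, Example 4.4.4). Distance-based depths satisfy (F) with $m=1$.

The angular simplicial depth of Liu and Singh (1992) is the probability that $x$ lies in the convex cone generated by $X_1,\dots,X_d$. It satisfies both conditions. So do its versions with more than $d$ generators, and all non-negative polynomial combinations of these depths evaluated at $x$ and $-x$.

We call a depth *flat* if $aD(\cdot;P)$ is constant for every $P\in\mathcal P_{ac}(\mathbb S^{d-1})$. Flat depths order nothing, and have to be excluded.

We count modes in a way that ignores plateaus. A *peak* of a continuous function $f$ is a compact set $K$ with non-empty boundary such that
$$\max_K f>\max_{\partial K}f .$$
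A *pit* of $f$ is a peak of $-f$. A peak contains a local maximum in its interior, and remains a peak under uniformly small perturbations of $f$. We say that $f$ has *at least $N$ modes* if it has $N$ pairwise disjoint peaks. Under (P) and (F), the function $aD(\cdot;P)$ is continuous for each $P\in\mathcal P_{ac}(\mathbb S^{d-1})$; see Appendix B.1.

## 3 Depths of finite order and their modes

Table 1 summarizes the consequences of our results for particular depths. Any two of (F), (P) and (D₃) are compatible, but only flat depths satisfy all three.

**Table 1** Properties satisfied (✓) or violated (×) by angular depths in $\mathbb S^{d-1}$, $d\ge3$

| Angular depth | (F) | (P) | (D₃) | (D₇) |
|---|---|---|---|---|
| Cosine distance | ✓ | × | ✓ | × |
| Depth of Example 2 | ✓ | × | ✓ | ✓ |
| Angular simplicial | ✓ | ✓ | × | ✓ |
| Angular halfspace | × | ✓ | ✓ | ✓ |

### 3.1 The circle

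Nagy et al. (2024, Theorem 1) observed that (D₁), (D₄) and (D₅) force a depth to be constant at centrally symmetric distributions. For a similar reason, a continuous, rotation invariant and monotone depth on the circle is constant at distributions with $q$-fold symmetry. Our first result shows that depths satisfying (P) and (F) cannot behave in this way unless they are flat. It is proved in Appendix B.2.

**Theorem 1** *Let $aD$ be an angular depth in $\mathbb S^1$ that satisfies (P) and (F) and is not flat. For every odd $q\ge3$ there is a distribution $P$ with a smooth positive density, invariant under the rotation by $2\pi/q$, such that $aD(\cdot;P)$ is not constant. In particular, $aD(\cdot;P)$ has at least $q$ modes.*

The real line is different. There, the simplicial depth of a continuous distribution function $F$ is $2F(1-F)$, which is affine invariant, of order two, and unimodal.

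### 3.2 Spheres of higher dimension

For $d\ge3$, the modes can fill a region of the sphere. The proof of the next theorem is in Appendix B.3.

**Theorem 2** *Let $d\ge3$, and let $aD$ be an angular depth in $\mathbb S^{d-1}$ that satisfies (P) and (F) and is not flat. Let $U$ be an open spherical cap smaller than a hemisphere. Then there are a non-empty open set $\mathcal U\subset\mathcal P_{ac}(\mathbb S^{d-1})$ and a dense $G_\delta$ subset $\mathcal G$ of $\mathcal U$ with the following property. For each $P\in\mathcal G$, every non-empty open subset of $U$ contains both a peak and a pit of $aD(\cdot;P)$. In particular, the local maxima and the local minima of $aD(\cdot;P)$ are dense in $U$.*

The proof has three parts.

1. A small mass squeezed against a great hypersphere creates an abrupt drop of the depth across it. To leading order, the size of the drop is a bounded polynomial in the rest of the distribution.
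2. By the result of Appendix A, this polynomial is non-zero at some distribution with threefold symmetry. Near that distribution, drops can be created in a set of directions that surrounds a point.
3. Drops placed along the facets of a small simplex enclose a peak.

Theorem 2 does not extend to the circle. If $P$ has density $p$ there, the angular simplicial depth is an absolutely continuous function of the angle $\theta$, with derivative
$$2p(\theta)\{P((\theta,\theta+\pi))-P((\theta-\pi,\theta))\}.$$
The expression in braces is continuous, so every arc contains an arc on which this depth is monotone.

Together, the two theorems give the following statement, proved in Appendix B.4.

**Corollary 1** *Let $d\ge2$, and let $aD$ satisfy (P) and (F) and not be flat. For every $N\ge2$ there is a distribution with a smooth positive density for which $aD$ has at least $N$ modes. For that distribution, some central region is disconnected and (D₃) fails.*

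Continuous strictly increasing transformations preserve peaks. Hence no such normalization of the depth removes the problem, even if it depends on $P$.

### 3.3 Depth functions in linear spaces

The proof of Theorem 2 takes place in the gnomonic projection of one hemisphere. It therefore applies in $\mathbb R^n$ as well, with (F) and flatness defined in the same way.

**Theorem 3** *Let $n\ge2$, and let $D$ be an affine invariant depth in $\mathbb R^n$ that satisfies (F) and is not flat. Then the conclusion of Theorem 2 holds for $D$, with $\mathcal P_{ac}(\mathbb R^n)$ in place of $\mathcal P_{ac}(\mathbb S^{d-1})$ and any open ball in place of $U$.*

This covers the simplicial depth and both enlarged simplicial depths of Francisci et al. (2020). Nothing is assumed about the behavior of $D$ at centers of symmetry, at infinity, or at distributions with atoms.

## 4 The role of the assumptions

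### 4.1 Rotational invariance is not enough: property (P) matters

For distance-based depths, multimodality follows from a classical computation that does not use (P).

**Example 1** Let $aD_\delta(x;P)=\delta(-1)-\mathsf E\,\delta(\langle x,X\rangle)$, with $\delta$ bounded and non-increasing, and let $\sigma$ be the uniform distribution. The function $Y_\ell(x)=\operatorname{Re}(x_1+\mathrm ix_2)^\ell$ is a spherical harmonic of degree $\ell\ge1$ with exactly $\ell$ maximizers. The Funk–Hecke formula gives
$$\int\delta(\langle x,y\rangle)Y_\ell(y)\,d\sigma(y)=\gamma_\ell Y_\ell(x),$$
where $\gamma_\ell$ is a non-zero multiple of the $\ell$-th Gegenbauer coefficient of $\delta$ (Chebyshev, if $d=2$). If $\gamma_\ell\neq0$, the density $1-\operatorname{sign}(\gamma_\ell)Y_\ell/2$ with respect to $\sigma$ has exactly $\ell$ medians.

Such an $\ell\ge2$ exists unless $\delta$ is affine almost everywhere, as it is for the cosine distance. The arc and chord distances are not polynomials, so for them $\ell$ can be taken arbitrarily large.

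At higher orders, unimodality and non-rigidity are compatible. Thus (P) cannot be replaced by (D₁) and (D₇).

**Example 2** Let $d\ge3$ and $\nu=\mathsf EX$. Define
$$aD(x;P)=1+\langle x,\nu\rangle-\tfrac12\,\mathsf E\,\|x\wedge\nu\wedge X\|^2,$$
where $\|x\wedge\nu\wedge X\|$ is the volume of the parallelepiped spanned by the three vectors. This depth satisfies (F) with the kernel
$$1+\langle x,y_1\rangle-\tfrac12\langle x\wedge y_1\wedge y_3,\;x\wedge y_2\wedge y_3\rangle .$$
If $\nu=0$, it is constant. Otherwise put $\mu=\nu/\|\nu\|$ and $x=\mu\cos\theta+e\sin\theta$, for a unit vector $e\perp\mu$. Then
$$aD(x;P)=1+\|\nu\|\cos\theta-\tfrac12\|\nu\|^2\,\omega(e)\sin^2\theta,$$
where $\omega(e)=1-\mathsf E\langle X,\mu\rangle^2-\mathsf E\langle X,e\rangle^2\in[0,1)$. The derivative in $\theta$ is
$$-\|\nu\|\sin\theta\,\bigl(1+\|\nu\|\,\omega(e)\cos\theta\bigr),$$
which is negative on $(0,\pi)$. The depth therefore decreases strictly from $\mu$ to $-\mu$, and (D₁)–(D₅) hold.

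The central regions are invariant under $e\mapsto-e$. If one of them is a cap of radius in $(0,\pi)$, it is thus centered at $\mu$. Constancy of the depth on its boundary then forces $\omega$ to be constant. Any $P$ with $\nu\ne0$ and non-constant $\omega$ gives (D₇).

### 4.2 Limits of averages can be unimodal: property (F) matters

The angular halfspace depth shows that (F) cannot be dropped in any dimension. On the circle, it cannot even be relaxed to a uniformly convergent series.

**Example 3** For $X\sim P\in\mathcal P_{ac}(\mathbb S^1)$ let $\bar P=(P_X+P_{-X})/2$, and write $[x,y]$ for the counterclockwise arc from $x$ to $y$. Put
$$aD(x;P)=1+\mathsf E\cos\bigl(2\pi\bar P([x,X])\bigr).$$
This depth satisfies (P), because each $\varphi_A$ is a homeomorphism commuting with $x\mapsto-x$. Expanding the cosine in powers of $\bar P([x,X])-1/2$ gives a uniformly convergent series of projectively invariant terms of finite order.

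Fix $x_0$. The angle $\vartheta(x)=2\pi\bar P([x_0,x])$ is continuous and weakly increasing around the circle, and $\vartheta(-x)=\vartheta(x)+\pi$ modulo $2\pi$. The depth has the form $1+c\cos(\vartheta(x)-\vartheta_0)$ with $c\ge0$. It therefore satisfies (D₃) and (D₄).

## 5 Final remarks

The failure of monotonicity of the angular simplicial depth cannot be repaired by another bounded kernel with the same invariance. Apart from flat depths, one has to give up either projective invariance, as in Example 2, or finite order, as the angular halfspace depth does. This gives a structural reason for the special position of the latter in the comparison of Nagy et al. (2024).

Our results concern the existence of unfavorable distributions. They do not say that these depths are multimodal in a given parametric family, and they give no lower bound on the heights of the peaks. Unbounded kernels are not covered. We do not know whether the cap in Theorem 2 can always be replaced by the whole sphere.

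## Appendix A: Cyclic symmetry and bounded polynomials

Throughout this appendix, $G=SL_2(\mathbb R)$, $q\ge3$ is odd, and $C_q\subset G$ is the group of rotations by multiples of $2\pi/q$.

### A.1. A uniqueness theorem

**Theorem 4** *Let $F:G^p\to\mathbb R$ be bounded and continuous. Suppose that*
$$\sum_{\gamma_1,\dots,\gamma_p\in\Gamma}F(\gamma_1g_1,\dots,\gamma_pg_p)=0$$
*for all $g_1,\dots,g_p\in G$ and every conjugate $\Gamma$ of $C_q$ in $G$. Then $F=0$.*

Boundedness is essential: for $p=1$, each matrix entry satisfies the identity. The proof uses two classical devices. One is the Beurling spectrum of a bounded function. The other is the removal of asymptotically trivial matrix factors by uniform continuity, as in the Mautner phenomenon.

**Proof** *Step 1: Two asymptotic identities.* For $g=(g_0,\dots,g_p)\in G^{p+1}$ put $H(g)=F(g_0^{-1}g_1,\dots,g_0^{-1}g_p)$. Then
$$H(\gamma g_0,\dots,\gamma g_p)=H(g)\quad\text{for all }\gamma\in G,\tag{1}$$
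and, for every conjugate $\Gamma$ of $C_q$,
$$\sum_{\gamma_1,\dots,\gamma_p\in\Gamma}H(g_0,\gamma_1g_1,\dots,\gamma_pg_p)=0.\tag{2}$$
Both identities survive when $H$ is replaced by $g\mapsto\int H(gh)\chi(h)\,dh$, where $\chi$ is continuous with compact support and $dh$ is Haar measure. These averages approximate $H$ pointwise. It is therefore enough to prove $H=0$ for bounded $H$ satisfying (1), (2) and
$$\sup_g|H(gh)-H(g)|\to0\quad\text{as }h\text{ tends to the identity.}\tag{3}$$

Write
$$u(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad a(c)=\begin{pmatrix}c&0\\0&1/c\end{pmatrix},\qquad v(s)=\begin{pmatrix}1&0\\s&1\end{pmatrix}.$$
Direct multiplication gives $a(c)u(t)=u(c^2t)a(c)$ and, for $T>0$,
$$v(\kappa/T)\,u(Tb)=u(Tbc)\,a(c)\,v(\kappa c/T),\qquad c=1/(1+\kappa b),\tag{4}$$
$$\begin{pmatrix}\cos\theta&T\sin\theta\\-T^{-1}\sin\theta&\cos\theta\end{pmatrix}=u(T\tan\theta)\,a(\sec\theta)\,v(-T^{-1}\tan\theta).\tag{5}$$
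Let $\theta$ run through $\Theta_0=\{2\pi l/q:0\le l<q\}$. The matrices in (5) then form a conjugate of $C_q$. Since $q$ is odd, $\cos\theta\ne0$ on $\Theta_0$, and $\theta\mapsto\sin2\theta$ is injective on $\Theta_0$.

From now on $t,b,c,\theta,\xi$ denote vectors in $\mathbb R^{p+1}$. Products and functions of vectors, including $u$, $a$ and $v$, are taken coordinatewise. Put $\Theta=\{0\}\times\Theta_0^p$.

For fixed $g$ we have $v(s)g=g\,(g^{-1}v(s)g)$, and the last factor tends to the identity as $s\to0$. Hence (1)–(5) imply that, for each $g$, as $T\to\infty$,
$$H(u(Tb)g)-H(u(Tbc)a(c)g)\to0,\qquad c=1/(1+\kappa b),\tag{6}$$
$$\sum_{\theta\in\Theta}H(u(T\tan\theta)\,a(\sec\theta)\,g)\to0.\tag{7}$$
In (6), $\kappa$ is any real number for which $1+\kappa b$ has no zero coordinate.

*Step 2: The spectrum.* For $\psi\in C_c^\infty(\mathbb R^{p+1})$ with Fourier transform $\hat\psi(t)=\int\psi(\xi)e^{-\mathrm i\langle t,\xi\rangle}d\xi$, set
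$$H_\psi(g)=\int H(u(t)g)\,\hat\psi(t)\,dt .$$
This is a bounded function of $g$. For each $g$, the map $\psi\mapsto H_\psi(g)$ is the distributional Fourier transform of $t\mapsto H(u(t)g)$. Let $\Sigma$ be the closure of the union of the supports of these distributions. We must show that $\Sigma$ is empty.

Differentiating $H_\psi(u(Tb)g)$ in $T$ amounts to multiplying $\psi$ by $\mathrm i\langle b,\cdot\rangle$. We use two consequences of this.

**(S₁)** If $\langle b,\cdot\rangle$ has no zero in $\operatorname{supp}\psi$, then $L^{-1}\int_0^LH_\psi(u(Tb)g)\,dT\to0$ as $L\to\infty$.

Indeed, the integrand is the derivative of a bounded function.

**(S₂)** If $\langle b,\cdot\rangle=0$ on $\Sigma\cap\operatorname{supp}\psi$, then $H_\psi(u(Tb)g)$ does not depend on $T$.

Indeed, for fixed $g$ our distribution is tempered, so it has a finite order $N$. It annihilates every test function whose derivatives up to order $N$ vanish on its support (Hörmander 1990, Theorem 2.3.3). In particular it annihilates $\langle b,\cdot\rangle^{N+1}e^{\mathrm iT\langle b,\cdot\rangle}\psi$. Thus $T\mapsto H_\psi(u(Tb)g)$ is a bounded polynomial.

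Put $\psi_c(\xi)=\psi(c^2\xi)$, so that $\operatorname{supp}\psi_c=c^{-2}\operatorname{supp}\psi$. Replace $g$ by $u(t)g$ in (6) and (7), and integrate against $\hat\psi$. Dominated convergence yields
$$H_\psi(u(Tb)g)-H_{\psi_c}(u(Tbc)a(c)g)\to0,\qquad c=1/(1+\kappa b),\tag{8}$$
$$\sum_{\theta\in\Theta}H_{\psi_{\sec\theta}}(u(T\tan\theta)\,a(\sec\theta)\,g)\to0.\tag{9}$$

*Step 3: Subspaces carrying the spectrum.* Suppose that $\Sigma\neq\emptyset$. By (1) and (S₁), $\Sigma$ is orthogonal to $\mathbf 1=(1,\dots,1)$.

Among the finite unions of linear subspaces of $\mathbf 1^\perp$ that contain $\Sigma$, choose one that is minimal under inclusion. It exists because algebraic sets satisfy the descending chain condition. Write it as $W_1\cup\dots\cup W_J$, with no $W_i$ contained in another. Put $W=W_1$ and $W^\circ=W\setminus\bigcup_{i>1}W_i$. A real vector space is not a finite union of proper subspaces, so minimality gives:
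$$\Sigma\cap W^\circ\text{ is non-empty and lies in no finite union of proper subspaces of }W.\tag{10}$$

We claim that $bW\subset W$ for every $b\in W^\perp$. Take $\xi\in\Sigma\cap W^\circ$ and a small $\kappa$. For $\psi$ supported close to $\xi$, the first term of (8) equals $H_\psi(g)$, by (S₂). If $(1+\kappa b)^2\xi$ were outside $\Sigma$, the second term would vanish for all $\psi$ supported close enough to $\xi$. Then $H_\psi=0$ for all those $\psi$, contradicting $\xi\in\Sigma$.

Hence $(1+\kappa b)^2\xi\in\Sigma$. For small $\kappa$ this point avoids $W_2,\dots,W_J$, so it lies in $W$. Differentiating at $\kappa=0$ gives $b\xi\in W$. By (10), such points $\xi$ span $W$, which proves the claim.

For $b,b'\in W^\perp$ and $\xi\in W$ we now have $\langle bb',\xi\rangle=\langle b',b\xi\rangle=0$. Thus $W^\perp$ is an algebra containing $\mathbf 1$. By polynomial interpolation, it contains $\phi(b)$ for every $b\in W^\perp$ and every function $\phi:\mathbb R\to\mathbb R$.

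*Step 4: Conclusion.* Call $\theta\in\Theta$ *admissible* if $\sin2\theta\in W^\perp$. The vector $\theta=0$ is admissible. If $\theta$ is admissible, then every function of $\theta$ belongs to $W^\perp$, by the injectivity noted in Step 1. In particular, multiplication by $\cos^2\theta$ is then an automorphism of $W$.

By (10), we can choose $\xi\in\Sigma\cap W^\circ$ such that

- $\langle\sin2\theta,\xi\rangle\ne0$ for each non-admissible $\theta$;
- $\xi\cos^2\theta\in W^\circ$ for each admissible $\theta$.

Let $\psi$ be supported in a sufficiently small neighborhood of $\xi$. Then $\psi_{\sec\theta}$ is supported close to $\xi\cos^2\theta$.

If $\theta$ is not admissible, then $\langle\tan\theta,\xi\cos^2\theta\rangle=\frac12\langle\sin2\theta,\xi\rangle\ne0$. By (S₁), the corresponding term of (9) has mean zero in $T$.

If $\theta$ is admissible, then (S₂) shows that the term equals $H_{\psi_{\sec\theta}}(a(\sec\theta)g)$ for all $T$. Apply (8) with $\kappa=1$ and $b=\cos\theta-\mathbf 1$, so that $c=\sec\theta$. Both $b$ and $bc$ lie in $W^\perp$, so neither term of (8) depends on $T$. Hence
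$$H_{\psi_{\sec\theta}}(a(\sec\theta)g)=H_\psi(g).$$

Averaging (9) over $T\in[0,L]$ and letting $L\to\infty$ shows that a positive integer multiple of $H_\psi(g)$ is zero. This holds for all $g$ and all $\psi$ supported close to $\xi$, contradicting $\xi\in\Sigma$. ∎

### A.2. Polynomials in a measure

Let $E$ be the separable Banach space of finite, absolutely continuous signed measures on $\mathcal S$, with the $L^1$ norm. Let $E_+$ be its cone of non-negative measures. A Lie group acting smoothly on $\mathcal S$ acts on $E$ by push-forward, written $gR$. This action is isometric, and $g\mapsto gR$ is norm-continuous for each $R$. The continuity is clear for continuous densities with compact support, and follows in general by approximation.

**Lemma 1** *Let $G$ act smoothly on $\mathcal S$, and let $B$ be a non-zero bounded symmetric $p$-linear form on $E$, $p\ge0$. Then $B(P,\dots,P)\ne0$ for some $P\in\mathcal P_{ac}(\mathcal S)$ that is invariant under a conjugate of $C_q$.*

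**Proof** The case $p=0$ is trivial. Suppose that the statement fails for some $p\ge1$. By homogeneity and polarization, $B$ then vanishes whenever its arguments lie in $E_+$ and are invariant under the same conjugate $\Gamma$. In particular, it vanishes at the measures $\sum_{\gamma\in\Gamma}\gamma g_iR_i$, for any $R_i\in E_+$ and $g_i\in G$. Theorem 4 applies to
$$F(g_1,\dots,g_p)=B(g_1R_1,\dots,g_pR_p)$$
and gives $B(R_1,\dots,R_p)=0$. Since $E=E_+-E_+$, we get $B=0$. ∎

## Appendix B: Proofs of theoretical results

### B.1. Preliminaries

We treat the sphere and the linear space together. Symmetrize the kernel in its last $m$ arguments, and rescale the depth so that $|k|\le1$. Put
$$M(x;R_1,\dots,R_m)=\int k(x;\cdot)\,d(R_1\otimes\dots\otimes R_m),\qquad f(x;R)=M(x;R,\dots,R).$$
Then $f$ is homogeneous of degree $m$ in $R$, and equals the depth at probability measures. For $R\in E_+$, and for $g$ projective on the sphere or affine in $\mathbb R^n$,
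$$f(gx;gR)=f(x;R).\tag{11}$$
Moreover,
$$\sup_x|f(x;R)-f(x;R')|\le m\max\{\|R\|,\|R'\|\}^{m-1}\|R-R'\|.\tag{12}$$
Taking for $g$ a small rotation or translation in (11), and applying (12), we see that $f(\cdot;R)$ is continuous.

### B.2. Proof of Theorem 1

The group $G$ acts on $\mathbb S^1$ through the maps $\varphi_A$. As the depth is not flat, the form $M(x;\cdot)-M(x';\cdot)$ is non-zero for some $x,x'$. Lemma 1 gives a distribution with non-constant depth that is invariant under some $gC_qg^{-1}$. By (11), its image under $g^{-1}$ also has non-constant depth, and this image is invariant under $C_q$.

Convolve its density with a sufficiently concentrated von Mises density. The result is smooth, positive and invariant under $C_q$. By (12), its depth is still non-constant.

By (11), that depth has period $2\pi/q$. The $q$ closed arcs between consecutive points in the orbit of a minimizer are peaks. Shortened slightly, they are disjoint peaks. ∎

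### B.3. Proof of Theorems 2 and 3

In the spherical case put $n=d-1$, and identify the open northern hemisphere with $\mathbb R^n$ by the gnomonic projection $x\mapsto(x_1,\dots,x_n)/x_d$. The affine map $x\mapsto Ax+b$ is the restriction of the projective map with matrix $\left(\begin{smallmatrix}A&b\\0&1\end{smallmatrix}\right)$.

In both cases, therefore, $n\ge2$, the affine group of $\mathbb R^n$ acts smoothly on $\mathcal S$, and (11) holds for it. We write $\tau_x$ for the translation by $x$, $e_1$ for the first basis vector, and $S_\varepsilon=\operatorname{diag}(\varepsilon,1,\dots,1)$.

*Step 1: The leading effect of a squeezed mass.* For $Q,R\in E_+$ and $0\le i\le m$, define
$$B_i^\varepsilon(Q,R)=M(0;S_\varepsilon Q[i],R[m-i])-M(\varepsilon e_1;S_\varepsilon Q[i],R[m-i]),$$
where the brackets show how often an argument is repeated. For $w>0$,
$$f(0;R+wS_\varepsilon Q)-f(\varepsilon e_1;R+wS_\varepsilon Q)=\sum_{i=0}^m\binom miw^iB_i^\varepsilon(Q,R).\tag{13}$$

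By (11), $B_m^\varepsilon(Q,R)=f(0;Q)-f(e_1;Q)$ for all $\varepsilon$. This is not identically zero. Indeed, some distribution has different depths at two points, which on the sphere can be taken non-antipodal by continuity. A projective, respectively affine, map sends these points to $0$ and $e_1$.

Let $j$ be the least index for which $B_j^\varepsilon$ does not tend to zero pointwise on $E_+\times E_+$ as $\varepsilon\downarrow0$. The functions $B_j^\varepsilon$ are bounded and Lipschitz on bounded sets, uniformly in $\varepsilon$. Since $E$ is separable, a diagonal argument gives $\varepsilon_l\downarrow0$ such that $B_j^{\varepsilon_l}$ converges pointwise to a continuous function $\beta\not\equiv0$.

Fix $Q$ with $\beta(Q,\cdot)\not\equiv0$. By polarization, $\beta(Q,\cdot)$ is the diagonal of a bounded symmetric $(m-j)$-linear form. Apply Lemma 1 with $q=3$ and with $G$ acting linearly on the first two coordinates of $\mathbb R^n$. We obtain $P_0\in\mathcal P_{ac}(\mathcal S)$ and $\rho\in G$ of order three with
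$$\rho P_0=P_0,\qquad\beta(Q,P_0)\ne0.\tag{14}$$

*Step 2: Existence of a cliff.* Call a non-zero linear form $\lambda$ on $\mathbb R^n$ a *cliff at $P$* if there is a radius $r>0$ with the following property. For all $R\in E_+$ with $\|R-P\|<r$, all $|h|<r$ and all $\eta>0$, there exist

- measures $R_l\in E_+$ with $\|R_l-R\|<\eta$, and
- numbers $s_l<t_l$, both tending to $h$,

such that
$$\liminf_{l\to\infty}\,\{f(y_l;R_l)-f(z_l;R_l)\}>0\tag{15}$$
whenever $\|y_l\|,\|z_l\|<r$, $\lambda(y_l)=s_l$, $\lambda(z_l)=t_l$ for large $l$, and $y_l-z_l\to0$.

Suppose that $\beta(Q,P_0)>0$. We show that $\lambda(x)=x_1$ is a cliff at $P_0$. For $x'\in\mathbb R^{n-1}$ write
$$Q_{x'}=\tau_{-(0,x')}Q,\qquad R_{h,x'}=\tau_{-(h,x')}R .$$
By continuity there are $r,\beta_0>0$ such that $\beta(Q_{x'},R_{h,x'})\ge\beta_0$ whenever $|h|$, $\|x'\|$ and $\|R-P_0\|$ are at most $r$. Given $R$, $h$ and $\eta$, put
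$$R_l=R+w\,\tau_{(h,0)}S_{\varepsilon_l}Q,\qquad s_l=h,\qquad t_l=h+\varepsilon_l,$$
with $w\in(0,1)$ to be chosen.

Let $y_l=(h,y_l')$ and $z_l=(h+\varepsilon_l,z_l')$ be as in (15). Pass to a subsequence that realizes the lower limit and along which $y_l'$ and $z_l'$ converge to some $x'$. Translations orthogonal to $e_1$ commute with $S_\varepsilon$, and $S_\varepsilon$ is an isometry of $E$. Hence (11) and (12) give
$$f(y_l;R_l)=f(0;R_{h,x'}+wS_{\varepsilon_l}Q_{x'})+o(1),$$
$$f(z_l;R_l)=f(\varepsilon_le_1;R_{h,x'}+wS_{\varepsilon_l}Q_{x'})+o(1).$$
By (13) and the minimality of $j$, the lower limit in (15) is at least $w^j\beta_0-Cw^{j+1}$, where $C$ depends only on $m$, $\|Q\|$ and $r$. It remains to choose $w$ with $Cw<\beta_0$ and $w\|Q\|<\eta$.

If $\beta(Q,P_0)<0$, the same argument with the two hyperplanes interchanged shows that $\lambda(x)=-x_1$ is a cliff at $P_0$.

*Step 3: Cliffs that bound a simplex.* Let $\Lambda$ be the set of cliffs at $P_0$. A cliff at $P$ is also a cliff at all distributions sufficiently close to $P$. Further, if $\lambda$ is a cliff at $P$ and $g$ is an invertible linear map, then $\lambda\circ g^{-1}$ is a cliff at $gP$, by (11).

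Now let $\lambda\in\Lambda$ and let $g$ be close to the identity. Then $\lambda$ is a cliff at $g^{-1}P_0$, so $\lambda\circ g^{-1}\in\Lambda$. Thus $\Lambda$ is open. By (14), it is also invariant under $\lambda\mapsto\lambda\circ\rho$.

An element of order three in $SL_2(\mathbb R)$ satisfies $I+\rho+\rho^2=0$. For the cliff $\lambda=\pm x_1$ of Step 2, this gives
$$\lambda+\lambda\circ\rho+\lambda\circ\rho^2=0 .$$
Since $n+1\ge3$, splitting one term into several gives $\lambda_0,\dots,\lambda_n\in\Lambda$ and $\alpha_0,\dots,\alpha_n>0$ with $\sum_i\alpha_i\lambda_i=0$. Perturb $\lambda_1,\dots,\lambda_n$ slightly so that they become linearly independent, and redefine $\lambda_0$ to preserve the relation. As $\Lambda$ is open, all these forms remain cliffs. The sets
$$\{x\in\mathbb R^n:\lambda_i(x)\le h_i,\ i=0,\dots,n\},\qquad\text{with }\sum_i\alpha_ih_i>0,\tag{16}$$
are now full-dimensional simplices. We number their facets by $i$.

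*Step 4: From cliffs to peaks.* Let $r$ be a common radius for the cliffs $\lambda_0,\dots,\lambda_n$, and put
$$\mathcal U_0=\{R\in E_+:\|R-P_0\|<r\},\qquad U_0=\{x:\|x\|<r,\ |\lambda_i(x)|<r\text{ for all }i\}.$$
Let $\mathcal V\subset\mathcal U_0$ be relatively open, let $V\subset U_0$ be open, and let both be non-empty. We claim that $f(\cdot;R)$ has a peak in $V$ for some $R\in\mathcal V$.

Suppose not. Call a simplex (16) contained in $V$ a *cell*. For $i=0,\dots,n+1$ consider the statement

**(A$_i$)** For every $R\in\mathcal V$ and every cell, the maximum of $f(\cdot;R)$ over the cell is attained on one of the facets $i,\dots,n$.

Statement (A$_0$) holds, because no cell is a peak. Statement (A$_{n+1}$) is false, because cells exist and the list of facets is empty. Choose $i$ such that (A$_i$) holds and (A$_{i+1}$) fails. Then there are $R\in\mathcal V$ and a cell $\Delta$ with
$$\max_\Delta f(\cdot;R)>\max_{Z(\Delta)}f(\cdot;R).\tag{17}$$
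Here $Z(\Delta)$ is the union of the facets $i+1,\dots,n$, and the maximum over the empty set is $-\infty$.

Let $\Delta(s)$ be obtained from $\Delta$ by replacing $h_i$ with $s$. By continuity and (12), there is $\eta>0$ with the following property. If $|s-h_i|<\eta$, $R'\in E_+$ and $\|R'-R\|<\eta$, then $R'\in\mathcal V$, the simplex $\Delta(s)$ is a cell, and (17) holds for $R'$ and $\Delta(s)$.

The $i$-th facet of $\Delta$ lies in $U_0$, so $|h_i|<r$. Take the sequences $R_l,s_l,t_l$ supplied by the cliff $\lambda_i$ for $R$, $h_i$ and $\eta$. For large $l$, statement (A$_i$) and inequality (17) show that $f(\cdot;R_l)$ attains its maximum over $\Delta(t_l)$ at a point $z_l$ of facet $i$. Thus $\lambda_i(z_l)=t_l$.

The vertex $o$ opposite to facet $i$ is common to all $\Delta(s)$, and $\lambda_i(o)<h_i$. For large $l$, let $y_l$ be the point of the segment $[o,z_l]$ with $\lambda_i(y_l)=s_l$. Then $y_l\in\Delta(t_l)$ and $y_l-z_l\to0$. By (15), $f(y_l;R_l)>f(z_l;R_l)$ for large $l$. This contradicts the choice of $z_l$ and proves the claim.

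*Step 5: The category argument.* Let $\mathcal U=\mathcal U_0\cap\mathcal P_{ac}(\mathcal S)$. For a non-empty open $V\subset U_0$, consider the set of $P\in\mathcal U$ whose depth has a peak in $V$. This set is open by (12). It is dense in $\mathcal U$ by Step 4, because normalizing $R$ to total mass one does not change the peaks of $f(\cdot;R)$.

Steps 2–4 apply equally to $-f$, with $-\beta$ in place of $\beta$ and the same $P_0$. After shrinking $\mathcal U$ and $U_0$ around $P_0$ and $0$, the same statement therefore holds for pits. Let $V$ run through a countable base of $U_0$. Baire's theorem gives the required set $\mathcal G$, with $U_0$ in place of $U$.

Finally, a large dilation followed by a rotation of the sphere, or by a translation of $\mathbb R^n$, maps $U_0$ onto a set containing the prescribed cap or ball $U$. Transporting $\mathcal U$ and $\mathcal G$ by this map and using (11) completes the proof. ∎

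### B.4. Proof of Corollary 1

For $d=2$, use Theorem 1 with $q\ge N$. For $d\ge3$, Theorem 2 gives a distribution with $N$ disjoint peaks. By (12), these persist under a sufficiently close approximation by a smooth positive density.

Take two disjoint peaks $K_1,K_2$, labeled so that the maximal depth $\alpha$ in $K_1$ does not exceed that in $K_2$. The central region at level $\alpha$ meets both the interior and the complement of $K_1$, but not $\partial K_1$. It is therefore disconnected.

Suppose that (D₃) held, and let $\mu$ be a median. Each point $x\neq-\mu$ of a central region would be joined to $\mu$ by an arc within that region. By continuity, a central region containing $-\mu$ would be the whole sphere. All central regions would thus be connected, a contradiction. ∎

## References

- Francisci G, Nieto-Reyes A, Agostinelli C (2020) Generalization of the simplicial depth: no vanishment outside the convex hull of the distribution support. arXiv:1909.02739
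- Hörmander L (1990) The analysis of linear partial differential operators I, 2nd edn. Springer, Berlin
- Liu RY (1990) On a notion of data depth based on random simplices. Ann Stat 18(1):405–414
- Liu RY, Singh K (1992) Ordering directional data: concepts of data depth on circles and spheres. Ann Stat 20(3):1468–1484
- Nagy S (2023) Simplicial depth and its median: selected properties and limitations. Stat Anal Data Min 16(4):374–390
- Nagy S, Demni H, Buttarazzi D, Porzio GC (2024) Theory of angular depth for classification of directional data. Adv Data Anal Classif 18:627–662
- Nagy S, Laketa P (2024) Theoretical properties of angular halfspace depth. arXiv:2402.08285
- Pandolfo G, Paindaveine D, Porzio GC (2018) Distance-based depths for directional data. Can J Stat 46(4):593–609
- Small CG (1987) Measures of centrality for multivariate and directional distributions. Can J Stat 15(1):31–39
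- Zuo Y, Serfling R (2000) General notions of statistical depth function. Ann Stat 28(2):461–482
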